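\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\minRow}{\mathit{minRow}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{RIn-Close\_CVC2 one column at a time: a short proof of its four properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RIn-Close\_CVC2 is an algorithm of Veroneze and Von Zuben that lists the maximal biclusters with constant values on columns of a numerical matrix without remembering its earlier outputs. Its authors showed that it is efficient, complete, correct and non-redundant by carrying these properties through three earlier algorithms. In this paper, we give a direct and self-contained proof by induction on the columns. The acceptance tests at column $j$ say exactly two things: the candidate becomes maximal for the first time at column $j$, and the current row-set is the one obtained by adding rows to the candidate greedily. Thus every maximal bicluster except the first is created by exactly one call. The argument adapts the classical scheme for listing maximal independent sets. It gives the original time bound $O(qn^3m^2)$ for $q$ biclusters of an $n \times m$ matrix, and $O(qn^2m^2)$ when the tests are evaluated in one pass over the rows.
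\end{abstract}

\begin{keyword}
Maximal biclusters \sep Polynomial delay \sep Greedy completion
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Biclustering searches a data matrix for groups of rows that behave alike on a group of columns \cite{Madeira}. In a bicluster with constant values on columns (CVC), any two entries of one column differ by at most a tolerance $\epsilon$. A matrix may have exponentially many maximal biclusters, and an algorithm that lists them should be:

\begin{enumerate}
  \item Efficient: the time before the first output, between consecutive outputs, and after the last output (the \emph{delay}) is polynomial in the size of the matrix.
  \item Complete: no maximal bicluster is missed.
  \item Correct: each output respects the tolerance.
  \item Non-redundant: each output is maximal, and none is repeated.
\end{enumerate}

For binary data, a standard enumerator is Andrews' In-Close2 \cite{Andrews2011,Andrews2015}. Veroneze \textit{et al.} \cite{Veroneze2017} extended it to numerical data, obtaining RIn-Close\_CVCP for $\epsilon = 0$ and RIn-Close\_CVC for arbitrary $\epsilon$. The latter avoids repetitions by storing every row-set it finds. Veroneze and Von Zuben \cite{Veroneze2018} replaced this table by a local test. Their main result \cite[Proposition~4.1]{Veroneze2018} is that the resulting algorithm, RIn-Close\_CVC2, has the four properties. They later treated the same properties for an extension with further pruning and missing values \cite{Veroneze2020}.

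The proof in \cite{Veroneze2018} starts from the published analysis of In-Close2. It transfers each of the four properties to RIn-Close\_CVCP, then to RIn-Close\_CVC, and then to RIn-Close\_CVC2. The last step compares the competing ways of creating a bicluster, in different columns and in the same column. For a rejected candidate, it points to another bicluster that may create it. The reader is left to check that some such bicluster is actually visited and accepts the candidate.

We prove the same result, for the same algorithm, by determining what it creates at each column. After two checks on the meaning of its variables, the whole argument is one equivalence, Eq.~\eqref{eq:key}, which yields completeness and non-redundancy together. No intermediate algorithm, order on sets, or comparison of competing parents is needed, and no outside result is used.

The method comes from the enumeration of maximal independent sets. Enlarging the ground set one element at a time goes back to Paull and Unger \cite{Paull}. Giving each new solution a unique, greedily completed parent is due to Tsukiyama \textit{et al.} \cite{Tsukiyama} and, for general hereditary families, to Lawler \textit{et al.} \cite{Lawler}; see \cite{Avis,Cohen,Conte} for later developments. Biclusters form a hereditary family on the disjoint union of the rows and the columns. Our contribution is to observe that the tests of RIn-Close\_CVC2 carry out this scheme with all rows placed before all columns, and to write out the short proof that results.

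Section~\ref{sec:bic} fixes the notation, and Section~\ref{sec:recap} states the algorithm. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} records two consequences.

\section{Biclustering}
\label{sec:bic}

Consider a real matrix $\mathbf{A} = (a_{ik})$ with rows $X = \{1,\dots,n\}$ and columns $Y = \{1,\dots,m\}$, a tolerance $\epsilon \ge 0$, and an integer $\minRow$ with $1 \le \minRow \le n$. We write $S + g$ for $S \cup \{g\}$, and $S^{<g}$ for $\{s \in S : s < g\}$. For a nonempty $S \subseteq X$ and $0 \le j \le m$, put
\[
  C(S) = \Big\{k \in Y : \max_{i \in S} a_{ik} - \min_{i \in S} a_{ik} \le \epsilon\Big\},
  \qquad
  C_j(S) = C(S) \cap \{1,\dots,j\}.
\]

\begin{mydef}[CVC biclusters]
A \emph{CVC bicluster} is a pair $(I,J)$ with $\emptyset \ne I \subseteq X$ and $J \subseteq C(I)$. It is \emph{maximal} if adding any new row or column destroys this condition.
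\end{mydef}

\noindent \textbf{Problem}: List, once each, the maximal CVC biclusters with at least $\minRow$ rows.

\medskip

The choice $\minRow = 1$ asks for all of them. The only maximal pair that can have no columns is $(X,\emptyset)$. We count it, as the pseudocode in \cite{Veroneze2018} does; it can be dropped at output.

\subsection{Maximality on the first $j$ columns}

Adding rows cannot narrow the range of a column, which gives the following.

\begin{property}[Anti-monotonicity]
If $\emptyset \ne S \subseteq T \subseteq X$, then $C(T) \subseteq C(S)$.
\end{property}

\begin{mydef}[$j$-maximal row-sets]
A row $g$ \emph{breaks} column $k$ of $S$ if $k \in C(S) \setminus C(S+g)$. The set $S$ is \emph{$j$-maximal} if every row outside $S$ breaks some column $k \le j$ of $S$. We denote by $\M_j$ the family of $j$-maximal sets with at least $\minRow$ rows.
\end{mydef}

Directly from the definitions,
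\[
  \{X\} = \M_0 \subseteq \M_1 \subseteq \dots \subseteq \M_m,
\]
and the biclusters to be listed are the pairs $(I,C(I))$ with $I \in \M_m$.

\section{Recap}
\label{sec:recap}

Algorithm~\ref{alg:main} is RIn-Close\_CVC2 \cite{Veroneze2018} in this notation. The first call is $\mathrm{Close}(X,\emptyset,1,\emptyset)$, and each call has its own queue.

\begin{algorithm}
\caption{\textit{RIn-Close\_CVC2}: $\mathrm{Close}(I,J,y,\Gamma)$}
\label{alg:main}
\begin{algorithmic}[1]
  \small
  \FOR{$j \leftarrow y$ to $m$}
    \IF{$j \notin J$}
      \IF{$j \in C(I)$}
        \STATE $J \leftarrow J + j$
      \ELSE
        \FOR{each inclusion-maximal $G \subseteq I$ with $j \in C(G)$}
          \IF{$|G| \ge \minRow$ \AND $G$ passes \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3}}
            \STATE compute $\Omega$ and put $(G,j,\Omega)$ in the queue
          \ENDIF
        \ENDFOR
      \ENDIF
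    \ENDIF
  \ENDFOR
  \STATE output $(I,J)$
  \FOR{each $(G,j,\Omega)$ taken from the queue}
    \STATE $\mathrm{Close}(G,\,J+j,\,j+1,\,\Omega)$
  \ENDFOR
\end{algorithmic}
\end{algorithm}

We call the sets $G$ of line 6 \emph{candidates}. The three tests are canonicity and the two parts of row-canonicity:
\begin{align}
  & C_{j-1}(G) \subseteq J, \tag{T1} \label{eq:t1} \\
  & J^{<j} + j \not\subseteq C(G+g) \quad \text{for all } g \in \Gamma, \tag{T2} \label{eq:t2} \\
  & J^{<j} \not\subseteq C\big((G \cup I^{<g}) + g\big) \quad \text{for all } g \in \Gamma. \tag{T3} \label{eq:t3}
\end{align}

To form $\Omega$, let $p_1$ and $p_2$ be the $\minRow$-th smallest and the $\minRow$-th largest entry of $G$ in column $j$, counted with multiplicity. Then $\Omega$ consists of $\Gamma$ and some rows of $I \setminus G$, including every $i \in I \setminus G$ with
\begin{equation}
  p_1 - \epsilon \le a_{ij} \le p_2 + \epsilon.
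  \label{eq:omega}
\end{equation}
The routine \textit{ComputeRM} printed in \cite{Veroneze2018} joins these two inequalities by ``or''. Our description covers that rule as well as the more economical one with ``and''.

A call is \emph{born at column} $y-1$. Thus the first call is born at column $0$, and every other call is born at the column where it was queued. Since $y$ increases along the recursion, at most $m+1$ calls are active at once. In particular, the algorithm terminates, and every queued triple becomes a call.

\section{New proof for RIn-Close\_CVC2}
\label{sec:proof}

The first two lemmas remove the variables $J$ and $\Gamma$ from the tests.

\begin{lemm}
\label{lem:J}
In every call, $J \subseteq C(I)$ throughout, $J^{<j} = C_{j-1}(I)$ at column $j$, and the output is $(I,C(I))$.
\end{lemm}

\begin{proof}
Suppose that $C_{y-1}(I) \subseteq J \subseteq C(I)$ on entry, as is true of the first call. The loop adds the missing columns of $C(I)$ in increasing order, which gives the three claims. A child born at $j$ starts with the column-set $C(I)+j$. This set contains $C_j(G)$ by \eqref{eq:t1}, and it lies in $C(G)$ because $G \subseteq I$ and $j \in C(G)$. So the supposition holds for the child too.
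\end{proof}

\begin{lemm}
\label{lem:Gamma}
For $G \subseteq I$ with $|G| \ge \minRow$, replacing $\Gamma$ by $X \setminus I$ changes neither \eqref{eq:t2} nor \eqref{eq:t3}.
\end{lemm}

\begin{proof}
Along the recursion, a row enters $\Gamma$ only when it leaves the row-set, and then it stays in $\Gamma$. Hence $\Gamma \subseteq X \setminus I$. A row $g \notin I \cup \Gamma$ left when some $G' \supseteq I$ was queued at a column $k < j$, and it failed \eqref{eq:omega} there: $a_{gk} < p_1 - \epsilon$ or $a_{gk} > p_2 + \epsilon$, with $p_1,p_2$ taken from $G'$. Since $G$ contains at least $\minRow$ rows of $G'$, it has an entry $\ge p_1$ and an entry $\le p_2$ in column $k$. Thus $k \notin C(G+g)$, whereas $k \in C_{j-1}(G') \subseteq C_{j-1}(I) = J^{<j}$. So $g$ satisfies the conditions in \eqref{eq:t2} and \eqref{eq:t3} automatically.
\end{proof}

The next lemma supplies the parent of a row-set.

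\begin{lemm}
\label{lem:greedy}
Let $\emptyset \ne G \subseteq X$, $j \in Y$ and $K = C_{j-1}(G)$. Exactly one set $I$ satisfies
\begin{equation}
  G \subseteq I \subseteq X, \qquad C_{j-1}(I) = K, \qquad
  K \not\subseteq C\big((G \cup I^{<g}) + g\big) \ \text{ for all } g \in X \setminus I.
  \label{eq:parent}
\end{equation}
This set, denoted $P_j(G)$, is $(j-1)$-maximal.
\end{lemm}

\begin{proof}
Start from $G$ and scan the rows $g = 1,\dots,n$, adding $g$ whenever it breaks no column in $K$. The result satisfies \eqref{eq:parent}. Conversely, \eqref{eq:parent} and anti-monotonicity show that $g \in I$ if and only if $K \subseteq C((G \cup I^{<g}) + g)$, and this determines $I$ row by row. Finally, the last condition in \eqref{eq:parent} gives $K \not\subseteq C(I+g)$ for all $g \notin I$, so $I$ is $(j-1)$-maximal.
\end{proof}

For instance, take $\epsilon = \minRow = 1$ and the $3 \times 2$ matrix with columns $(0,1,2)$ and $(0,2,0)$. At column $2$, the set $G = \{2\}$ is a candidate of three calls, with row-sets $\{1,2,3\}$, $\{1,2\}$ and $\{2,3\}$. Here $K = \{1\}$, and the scan adds row $1$ and refuses row $3$, so $P_2(G) = \{1,2\}$. This is the call that accepts $G$. The first rejects it by \eqref{eq:t1}, and the third by \eqref{eq:t3}.

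\medskip

\textbf{Worst-case complexity} - We count arithmetic operations and comparisons at unit cost. A candidate consists of the rows of $I$ whose entries in column $j$ lie in $[v,v+\epsilon]$, where $v$ is its smallest entry. So a column has at most $n$ candidates, and after sorting they are listed, once each, in time $O(n^2)$. For one candidate, $\Omega$ takes time $O(n)$, and the tests need $O(n)$ evaluations of $C$, each taking time $O(nm)$. A call therefore costs $O(n^3m^2)$, excluding its recursive calls.

A factor $n$ can be saved by following the scan above. Store the column minima and maxima of $G$, and update those of $G \cup I^{<g}$ as $g$ runs from $1$ to $n$. Each row then costs $O(m)$, and a call costs $O(n^2m^2)$.

\begin{proposition}[Veroneze and Von Zuben]
\label{prop:main}
For every $\mathbf{A}$, $\epsilon$ and $\minRow$, the enumeration by RIn-Close\_CVC2 of the maximal CVC biclusters with at least $\minRow$ rows is (1) efficient, (2) complete, (3) correct, and (4) non-redundant. If there are $q$ such biclusters, the delay is $O(n^3m^2)$, the total time is $O(qn^3m^2)$, and the working memory is $O(n^2m^2)$. With the one-pass evaluation of the tests, the delay is $O(n^2m^2)$ and the total time is $O(qn^2m^2)$.
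\end{proposition}

\begin{proof}
We show by induction on $j$ that \emph{the row-sets of the calls born at columns $\le j$ are the members of $\M_j$, each occurring once}. This holds for $j = 0$.

Let $j \ge 1$. The calls whose loop visits column $j$ are those born before $j$, so there is exactly one for each $I \in \M_{j-1}$. Fix such a call and a set $G \subseteq X$ with $|G| \ge \minRow$. We claim that
\begin{equation}
  \text{this call queues $G$ at column $j$}
  \quad \Longleftrightarrow \quad
  G \in \M_j \setminus \M_{j-1} \ \text{ and } \ I = P_j(G).
  \label{eq:key}
\end{equation}
Each side implies
\begin{equation}
  G \subsetneq I \quad \text{and} \quad C_{j-1}(G) = C_{j-1}(I),
  \label{eq:common}
\end{equation}
the left by $j \in C(G) \setminus C(I)$, \eqref{eq:t1} and Lemma~\ref{lem:J}, and the right by Lemma~\ref{lem:greedy}. We may therefore assume \eqref{eq:common}. Then no row of $I \setminus G$ breaks a column $k < j$ of $G$, so $G \notin \M_{j-1}$. Also $J^{<j} = C_{j-1}(G)$ by Lemma~\ref{lem:J}, so \eqref{eq:t1} holds. It remains to read the other conditions, with $X \setminus I$ in place of $\Gamma$ (Lemma~\ref{lem:Gamma}).

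\begin{itemize}
  \item $G$ is a candidate if and only if every row of the nonempty set $I \setminus G$ breaks column $j$ of $G$, or equivalently, breaks some column $k \le j$ of $G$. In that case $C_j(G) = J^{<j} + j$, and \eqref{eq:t2} says that every row of $X \setminus I$ also breaks some column $k \le j$ of $G$. So $G$ is a candidate passing \eqref{eq:t2} if and only if $G \in \M_j$.
  \item \eqref{eq:t3} is the last condition in \eqref{eq:parent}, and the other two hold by \eqref{eq:common}. So $G$ passes \eqref{eq:t3} if and only if $I = P_j(G)$.
\end{itemize}

This proves \eqref{eq:key}. For each $G \in \M_j \setminus \M_{j-1}$, the set $P_j(G)$ contains $G$ and is $(j-1)$-maximal, so it belongs to $\M_{j-1}$. Hence exactly one call queues $G$ at column $j$, and no set outside $\M_j \setminus \M_{j-1}$ is queued there. The induction is complete.

Taking $j = m$ and using Lemma~\ref{lem:J}, there is exactly one call for each $I \in \M_m$, there are no other calls, and the call for $I$ outputs $(I,C(I))$. The four properties follow.

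\noindent (1) Efficiency: There are $q$ calls, and each produces its output before making any recursive call. A stretch without output thus contains at most $m+1$ returns and the work of one call, which gives the time bounds. The memory holds at most $m+1$ active calls, each with a queue of at most $nm$ triples of size $O(n)$.

\noindent (2) Completeness: Every $I \in \M_m$ has a call.

\noindent (3) Correctness: Every pair $(I,C(I))$ is a CVC bicluster.

\noindent (4) Non-Redundancy: The row-sets of the calls are distinct and belong to $\M_m$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

Eq.~\eqref{eq:key} describes the whole recursion tree of RIn-Close\_CVC2. The row-set $G \ne X$ of a listed bicluster is created at the least $j$ for which it is $j$-maximal, and its parent is the greedy completion $P_j(G)$.

Two further cases need no extra work. First, each use of $\epsilon$ concerns a single column, so the proof also applies when every column has its own tolerance. Second, if $\epsilon = 0$, no row of $I \setminus G$ satisfies \eqref{eq:omega}, so $\Gamma$ may be kept empty. Then \eqref{eq:t2} and \eqref{eq:t3} are vacuous, and Algorithm~\ref{alg:main} is RIn-Close\_CVCP. The four properties of that algorithm, which are a premise of the proof in \cite{Veroneze2018}, are therefore a special case of Proposition~\ref{prop:main}.

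We have not treated the additional pruning rules of RIn-Close\_CVC3 \cite{Veroneze2020}. To justify such a rule within the present proof, it would suffice to check that it never discards a pair $(I,G)$ satisfying the right side of \eqref{eq:key}.

\end{document}
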